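\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\spmin}{\mathit{spmin}}
\newcommand{\sps}{\mathit{sps}}
\newcommand{\Ms}{M_{\mathit{start}}}
\newcommand{\Me}{M_{\mathit{end}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\title{The Space Required by Random Parallel Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper analyzes the space that an optimal offline scheduler needs for $N$ independent processes with random space traces. Every trace has $n$ steps, which are independent, integer-valued, centered, uniformly bounded and uniformly non-degenerate. The \emph{overhead} is the amount by which the optimal space exceeds the larger of the total initial size and the total final size. We prove that for integers $1\le x\le\sqrt n$ the overhead is below $x$ with probability $(x/\sqrt n)^{\theta_N}$, up to a factor that lies between two positive constants and tends to $1$ as $N\to\infty$, uniformly in $n$ and $x$. Here $\theta_N\sim 1/(e\,(N-1)!)$ is the smallest zero of the $N$-th Charlier polynomial with parameter $1$. We also show: (i) there is a threshold $N_0(n)\sim\ln\ln n/\ln\ln\ln n$ such that, with high probability, the overhead is at least $n^{1/2-\varepsilon}$ for $N<N_0$ and exactly zero for $N>N_0$; (ii) for identically distributed steps, every online scheduler has an overhead of order $\sqrt{Nn}$; and (iii) almost surely, finitely many non-terminating processes of this kind cannot be run in bounded space.
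\end{abstract}

\noindent\textbf{Keywords:} space optimization, concurrency, scheduling, average-case analysis, random walks

\section{Introduction}

The motivation for this paper is to find out how much space can typically be saved by a good interleaving of parallel processes. We use the model of Schmidt-Schau{\ss} and Dallmeyer \cite{SD}. A process is the list of its successive sizes, all processes share one memory, and they have a common start and a common end. The required space $\spmin$ is the least amount of memory in which some interleaving can run. It is computed by their offline algorithm \textsc{SpOptN}.

Every interleaving contains the initial and the final state, so the larger of their sizes is a lower bound for $\spmin$. We call the excess over this bound the \emph{overhead} $\Delta$. It is the only part of the space that a scheduler can influence. If a single process performs a centered random walk with $n$ bounded steps, then $\Delta$ has order $\sqrt n$. Further processes bring further peaks, but also further valleys, in which a process can wait while another one passes a peak. Our question is: \emph{how many random processes does it take until the overhead disappears?}

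We answer it for $N$ processes of $n$ steps each, where the steps are independent, integer-valued, centered, uniformly bounded and uniformly non-degenerate. They need not have the same distribution. The main result (Theorem~\ref{thm:main}) is
\[
 c_N^{-1}\Bigl(\frac{x}{\sqrt n}\Bigr)^{\theta_N}\ \le\ \PP(\Delta<x)\ \le\ c_N\Bigl(\frac{x}{\sqrt n}\Bigr)^{\theta_N}
 \qquad\text{for all integers }1\le x\le\sqrt n,
\]
where $c_N$ does not depend on $n$ or $x$, and $c_N\to1$. The exponent is the smallest zero of a Charlier polynomial. It is the same for all such step distributions and decreases factorially:
\[
\begin{array}{c|cccccc}
N&1&2&3&4&5&6\\\hline
\theta_N&1&(3-\sqrt5)/2\approx0.3820&0.1392&0.0440&0.0114&0.0024
\end{array}
\]
For scheduling in this model we obtain the following.
\begin{itemize}
\item As $n\to\infty$, the overhead is zero with high probability if and only if $(N-1)!/\ln n\to\infty$. At most one value of $N$ separates an overhead of at least $n^{1/2-\varepsilon}$ from no overhead at all. We also find the limit law in the critical case (Corollaries~\ref{cor:regimes} and~\ref{cor:threshold}).
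\item The saving depends on knowing the traces. For identically distributed steps, all online schedulers have the same limiting overhead, which has order $\sqrt{Nn}$ (Proposition~\ref{prop:online}).
\item For every fixed $N$, non-terminating processes almost surely need unbounded space, even if their whole future is known (Corollary~\ref{cor:infinite}).
\end{itemize}

The factorial has an informal explanation. With $s$ free cells, a process can release a roughly exponentially distributed number of cells, with mean $s$, before it meets a peak that it cannot pass. The scheduler is stuck at $s$ only if all processes together release fewer than $s$ cells. This has probability about $1/(e\,N!)$, and there are about $\ln n$ orders of magnitude of $s$ to get through.

\paragraph{Related work.}
Algorithms for optimal interleavings, also under tree-shaped and series-parallel constraints, are given in \cite{AK,Liu,BJT,SD}; see \cite{Jin} for general graphs. These works do not study the value of the optimum on random inputs, and we know of no earlier average-case analysis of $\spmin$. Random walks are a classical model of memory use \cite{Yao}, but there the order of the steps is random as well. Offline and online schedulers are compared in \cite{BEKL} for tasks generated by a branching process. Scheduling random walks with a known future is the subject of Winkler's clairvoyant demon problem \cite{CTW,BSS}, where the aim is to avoid collisions.

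The closest mathematical work concerns the sum of two independent two-sided Brownian motions, viewed as a function on the plane. Dalang and Walsh \cite{DW} give an algorithm that explores a component of the set where this function is positive. Dalang and Mountford \cite{DM} use it to find ruin and escape probabilities, with exponent $\frac12(5-\sqrt{13+4\sqrt5})$. Pete \cite{Pete} studies the level lines of the sum of two random walks. The number $\theta_2$ is known as a persistence exponent of diffusion in a Brownian environment \cite{FLM,Che}. Our problem needs monotone paths with a prescribed end point, and the threshold needs estimates that remain sharp when the number of summands grows. The scan in Section~\ref{sec:brown} is a one-sided version of the Dalang--Walsh algorithm for $N$ summands. We analyze it by combining $N$ of the martingales of Az\'ema and Yor \cite{AY}.

The \textbf{structure of the paper} is as follows. Section~\ref{sec:model} defines random processes. Section~\ref{sec:traps} describes when a scheduler is stuck. Section~\ref{sec:brown} computes the exponent for Brownian traces. Section~\ref{sec:main} transfers it to discrete processes and proves the main theorem. Section~\ref{sec:appl} contains the applications, and Section~\ref{sec:concl} concludes.

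\section{Abstract Model of Random Processes}\label{sec:model}

We recall the notions of \cite{SD} for processes of equal length. Note that $n$ is the number of steps of one process.

\begin{definition}
A \emph{process} is a list $P_i=[p_{i,0},\dots,p_{i,n}]$ of non-negative integers. A \emph{state} of $N$ processes is a tuple $t=(t_1,\dots,t_N)$ of indices. A \emph{run} is a sequence of states that starts with $(0,\dots,0)$, in which every transition increases a nonempty set of indices by one. An \emph{interleaving} is a run that ends with $(n,\dots,n)$. Its space usage $\sps$ is the maximum of $\sum_ip_{i,t_i}$ over its states, and $\spmin$ is the minimum of $\sps$ over all interleavings. With $\Ms=\sum_ip_{i,0}$ and $\Me=\sum_ip_{i,n}$, the \emph{overhead} is
\[
 \Delta=\spmin-\max(\Ms,\Me)\ \ge 0 .
\]
\end{definition}

\begin{example}\label{ex:small}
For $[5,7,3]$ and $[5,9,0]$ we have $\Ms=10$ and $\Me=3$. If the first process runs first, the totals are $10,12,8,12,3$. This is optimal, so $\Delta=2$. The second process alone has overhead~$4$.
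\end{example}

We fix an integer $K\ge1$ and a number $\delta>0$ for the whole paper.

\begin{definition}\label{def:random}
A \emph{step} is an integer-valued random variable $\xi$ with
\[
 \EE\xi=0,\qquad|\xi|\le K,\qquad\PP(\xi<0)\ge\delta,\qquad\PP(\xi>0)\ge\delta .
\]
A \emph{walk} is a sequence $X(t)=\xi_1+\dots+\xi_t$, $t\ge0$, with independent steps. \emph{Random processes} $P_1,\dots,P_N$ are given by $p_{i,t}=a_i+X_i(t)$ for $0\le t\le n$, where $X_1,\dots,X_N$ are independent walks.
\end{definition}

The integers $a_i$ only serve to make the entries non-negative. They may depend on the walks, and they have no influence on $\Delta$. For a walk $X$ we write
\[
 m(t)=-\min_{u\le t}X(u),\qquad y(t)=X(t)+m(t)
\]
for its \emph{depth} and its \emph{rise} above the lowest point so far.

Constants in $O(\cdot)$ depend only on $K$ and $\delta$. We write $f\lesssim g$ if $f\le c_Ng$, where $c_N$ is finite, depends only on $N,K,\delta$, and \emph{tends to $1$ as $N\to\infty$}. The next lemma collects standard estimates.

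\begin{lemma}\label{lem:walk}
There is $p>0$, depending only on $K$ and $\delta$, such that the following holds for every walk and all integers $t,R\ge1$.
\begin{enumerate}
\item[(a)] With probability at least $p$, we have $X(t)\le-\sqrt t$ and $y(u)<\sqrt t/2$ for all $u\le t$.
\item[(b)] From any time and position, the walk stays in $(-R,R)$ for $t$ further steps with probability at most $(1-p)^{\lfloor t/(4R^2)\rfloor}$.
\item[(c)] $\PP(m(t)<R)=O(R/\sqrt t)$.
\item[(d)] $\PP(\max_{u\le t}y(u)\ge a\sqrt t)\le2\exp(-a^2/(8K^2))$ for $a>0$.
\item[(e)] $|\PP(X(t)\le a)-\frac12|=O((|a|+1)/\sqrt t)$ for real $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variance of a step lies in $[2\delta,K^2]$.

(a) The probability is at least $\delta^t$, since all steps may be negative. If there were no uniform bound, it would therefore tend to $0$ along a sequence of walks with $t\to\infty$ and $\operatorname{Var}X(t)/t\to V\in[2\delta,K^2]$. By the invariance principle for triangular arrays, these walks, divided by $\sqrt t$ and parametrized by their variance, converge to Brownian motion on $[0,V]$. The paths with all rises below $1/2$ and end value below $-1$ form an open set of positive Wiener measure. This is a contradiction.

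(b) By (a), each block of $4R^2$ steps falls by at least $2R$ with probability at least $p$.

(c) Let $L=\lceil\sqrt t\rceil$ and let $\tau$ be the exit time from $(-R,L)$. By optional stopping, the exit is at the top with probability at most $(R+K)/L$, and $2\delta\,\EE\tau\le\EE X(\tau)^2\le(R+K)(L+K)$. If $m(t)<R$, then the exit is at the top or $\tau>t$. Now apply Markov's inequality.

(d) Use $y(u)\le2\max_{u'\le t}|X(u')|$ and Hoeffding's maximal inequality.

(e) This follows from the Berry--Esseen theorem for independent summands.
\end{proof}

\section{Gains and Traps}\label{sec:traps}

This section restates the left-scan of \cite{SD} in a form that is suited to probability estimates. Fix an integer $x\ge1$. The \emph{free space} of a state is $z(t)=x-\sum_iX_i(t_i)$. A run is \emph{safe} if $z>0$ in all its states. Thus $\spmin<\Ms+x$ holds exactly if there is a safe interleaving. Since the walks are infinite, we also allow runs that go beyond index $n$.

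\begin{definition}
For an integer $s\ge1$, let $\rho_i(s)$ be the first index $t$ with $y_i(t)\ge s$. It is almost surely finite. The \emph{gain} of walk $i$, and its gain within the first $n$ steps, are
\[
 g_i(s)=m_i(\rho_i(s)),\qquad g_i^n(s)=m_i(\min(\rho_i(s),n)).
\]
Let $G=\sum_ig_i$ and $G^n=\sum_ig_i^n$. These functions are non-decreasing in $s$. We call $s$ a \emph{trap} if $x+G(s)\le s$. For an integer $R\ge x$, let $A(x,R)$ be the event that there is no trap $s<R$. Finally, let $H=\max_i\max_{t\le n}y_i(t)$.
\end{definition}

In Example~\ref{ex:small} both processes begin with a rise of at least $2$. Hence $G(2)=0$, and $2$ is a trap for $x=2$.

\begin{lemma}\label{lem:trap}\leavevmode
\begin{enumerate}
\item[(a)] If $s$ is a trap, then every state of a safe run satisfies $t_i<\rho_i(s)$ for all $i$.
\item[(b)] If $A(x,R)$ holds, then some safe run reaches a state with $z\ge R$.
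\item[(c)] If $x+G^n(s)>s$ for all $1\le s\le H$, and $\Me+H<\Ms$, then $\spmin<\Ms+x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the first state of a run with $t_i=\rho_i(s)$ for some $i$. There $X_i(t_i)\ge s-g_i(s)$, and $X_j(t_j)\ge-g_j(s)$ for $j\ne i$. Hence $z\le x+G(s)-s\le0$.

(b) Consider a state in which all rises are zero, such as the initial one. Its free space is $s=x+\sum_im_i(t_i)$. If $x+G(s)>s$, then $g_i(s)>m_i(t_i)$ for some $i$. Advance this process until its depth increases. This happens before $\rho_i(s)$, so on the way we have $z\ge s-y_i>0$. Afterwards all rises are zero again, and the free space is larger. We can repeat this as long as $s<R$.

(c) Proceed as in (b), and advance a process whenever $g_i^n(s)>m_i(t_i)$. Then no index exceeds $n$. By assumption the procedure cannot stop while $s\le H$. For $s>H$ we have $g_i^n(s)=m_i(n)$. So it stops with every process at a global valley.

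Now run the processes to their ends, one after the other. A waiting or finished process $j$ is at a value of at most $X_j(n)$. The running process $i$ is at a value of at most $H-m_i(n)\le H+X_i(n)$. Hence the total size is at most $\Me+H<\Ms$.
\end{proof}

\section{Scanning Brownian Processes}\label{sec:brown}

Let $(a)_k=a(a+1)\cdots(a+k-1)$, with $(a)_0=1$.

\begin{definition}
The $N$-th \emph{Charlier polynomial} with parameter $1$ is
\[
 C_N(\lambda)=\sum_{k=0}^N\binom Nk(-\lambda)_k .
\]
Its smallest real zero is denoted by $\theta=\theta_N$.
\end{definition}

For example, $C_2=1-3\lambda+\lambda^2$ and $C_3=1-8\lambda+6\lambda^2-\lambda^3$. We have $0<\theta\le1$, since $C_N(\lambda)\ge1$ for $\lambda\le0$ and $C_N(1)=1-N$. The equation $C_N(\theta)=0$ says that the non-negative numbers
\[
 w_k=\binom Nk\,\theta\,(1-\theta)_{k-1},\qquad k=1,\dots,N,
\]
have sum $1$. Let $\gamma_N=\frac1N\sum_kk\,w_k\in(0,1]$.

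\begin{lemma}\label{lem:theta}
As $N\to\infty$, we have $\theta_N\sim1/(e\,(N-1)!)$ and $\gamma_N\to1$.
\end{lemma}

\begin{proof}
From $w_1\le1$ we get $\theta\le1/N$. So for all $k\le N$ the number $(1-\theta)_{k-1}/(k-1)!=\prod_{j=1}^{k-1}(1-\theta/j)$ lies between $1-(1+\ln N)/N$ and $1$. Hence
\[
 \frac1\theta\sim\sum_{k=1}^N\binom Nk(k-1)!=(N-1)!\sum_{j=0}^{N-1}\frac{N}{(N-j)\,j!}\sim e\,(N-1)! .
\]
The last step is dominated convergence, using $N/(N-j)\le j+1$.

For $1\le k<N$ we have $\theta\le1/2$ and $(N-k)w_k=\frac{k+1}{k-\theta}\,w_{k+1}\le4w_{k+1}$. Summation gives $\gamma_N\ge1-4/N$.
\end{proof}

In the rest of this section $x>0$ is real, and $B_1,\dots,B_N$ are independent standard Brownian motions with initial values $b_i\in[0,x)$. At position $t_i$, the depth of $B_i$ is $m_i=\max(0,-\min_{[0,t_i]}B_i)$ and its rise is $y_i=B_i(t_i)+m_i$.

\begin{algorithm}[Continuous scan]\label{alg:scan}
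Start with all $t_i=0$. At every moment let $s=x+\sum_im_i$. For $i=1,\dots,N,1,\dots,N,\dots$ in turn, perform the following \emph{move}: increase $t_i$ until $y_i=s$, that is, until $B_i(t_i)=x+\sum_{j\ne i}m_j$. The result $S\in[x,\infty]$ is the limit of $s$.
\end{algorithm}

A move may be empty, and almost surely every move ends. The value $s$ never decreases, and $0\le y_j\le s$ holds throughout for all $j$.

\begin{lemma}\label{lem:scan}
Almost surely the following holds.
\begin{enumerate}
\item[(a)] If $S<\infty$, then the positions converge to finite limits, at which $y_i=S$ for all $i$.
\item[(b)] Let $v_i,\mu_i\ge0$ be such that, for all $i$, we have $B_i\ge-\mu_i$ on $[0,v_i]$ and $B_i(v_i)+\mu_i\ge x+\sum_j\mu_j$. Then $S\le x+\sum_j\mu_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The scanned part of $B_i$ does not exceed $S$, whereas $B_i$ is unbounded above. So $t_i$ is bounded. We have $y_i=s$ after every move of $i$, and the claim follows by continuity.

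(b) Suppose that $t_j\le v_j$ for all $j$ before a move of $i$. The target level of the move is at most $x+\sum_{j\ne i}\mu_j\le B_i(v_i)$, so the move ends at $v_i$ or earlier. By induction $t_j\le v_j$, and hence $m_j\le\mu_j$, holds forever.
\end{proof}

\begin{proposition}\label{prop:brown}
For all $R>0$,
\[
 \PP(S\ge R)\ \ge\ \Bigl(1-\frac{\max_ib_i}{x}\Bigr)\min\bigl(1,(x/R)^{\theta}\bigr).
\]
If all $b_i$ are zero and $R\ge x$, then $\PP(S\ge R)\le\gamma_N^{-1}(x/R)^\theta$.
\end{proposition}

\begin{proof}
We may assume $R>x$. Let $e_k$ be the $k$-th elementary symmetric polynomial, and put
\[
 \Phi(s,y)=\sum_{k=0}^N(-\theta)_k\,e_k(y)\,s^{\theta-k}
 =s^\theta\Bigl(1-\sum_{k=1}^Nw_k\,\frac{e_k(y/s)}{\binom Nk}\Bigr).
\]
Equivalently, $\Phi=\prod_i(1-y_i\partial_s)\,s^\theta$. A single factor $1-y_i\partial_s$ yields an Az\'ema--Yor martingale \cite{AY}. For $y\in[0,s]^N$, the second expression for $\Phi$ shows
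\begin{equation}\label{eq:phi}
 s^\theta\Bigl(1-\frac{\max_iy_i}{s}\Bigr)\le\Phi(s,y)\le s^\theta,\qquad\Phi(s,(s,\dots,s))=0 .
\end{equation}
If moreover some $y_i$ is zero, then $e_k(y/s)\le\binom{N-1}k=(1-\frac kN)\binom Nk$, and so
\begin{equation}\label{eq:gamma}
 \Phi(s,y)\ge\gamma_Ns^\theta .
\end{equation}

During a move of $i$ we have $dy_i=dB_i+dm_i$ and $ds=dm_i$, and the other rises are constant. Since $\Phi$ is affine in $y_i$, It\^o's formula gives
\[
 d\Phi=\partial_{y_i}\Phi\,dB_i+(\partial_{y_i}\Phi+\partial_s\Phi)\,dm_i .
\]
Let $y'$ be $y$ with $y_i$ replaced by $0$. Then
\[
 \partial_{y_i}\Phi+\partial_s\Phi=\sum_{k=0}^N(-\theta)_{k+1}\bigl(e_k(y')-e_k(y)\bigr)s^{\theta-k-1}.
\]
This vanishes if $y_i=0$, and $m_i$ increases only then. By the strong Markov property, the unscanned increments at the beginning of a move form Brownian motions independent of the past. Thus $\Phi$ is a local martingale during every move.

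Stop the scan as soon as $s=R$, and let $E$ be the event that this happens during some move. The stopped $\Phi$ is bounded by \eqref{eq:phi}, so its expectation after any number of moves is $\Phi(x,b)$. Outside $E$ we have $S\le R$, and $\Phi$ tends to $0$ by Lemma~\ref{lem:scan}(a) and \eqref{eq:phi}. On $E$, the moving process has rise zero when the scan stops, so the final value of $\Phi$ lies in $[\gamma_NR^\theta,R^\theta]$ by \eqref{eq:phi} and \eqref{eq:gamma}. Bounded convergence gives
\[
 \gamma_NR^\theta\,\PP(E)\le\Phi(x,b)\le R^\theta\,\PP(E).
\]
We have $\{S>R\}\subseteq E\subseteq\{S\ge R\}$. The lower bound now follows from \eqref{eq:phi}. For the upper bound use $\Phi(x,0)=x^\theta$, apply the left inequality to $R'\in(x,R)$, and let $R'$ tend to $R$.
\end{proof}

\section{The Overhead of Many Random Processes}\label{sec:main}

\subsection{The Probability of Avoiding Traps}

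We use the Skorokhod embedding by exit times of randomized intervals, see \cite{Kal}. It realizes a walk together with a Brownian motion $B$ and times $0=\tau_0\le\tau_1\le\cdots$ such that
\begin{equation}\label{eq:embed}
 B(\tau_t)=X(t),\qquad|B(u)-X(t)|\le K\quad\text{for }\tau_t\le u\le\tau_{t+1}.
\end{equation}
We have $\tau_t\to\infty$, since $B$ is continuous and infinitely many steps are nonzero. Traps do not depend on the speed at which a trace is traversed. Therefore the embedding costs only $K$ cells per process, however long the processes are.

\begin{proposition}\label{prop:ruin}
For integers $1\le x\le R$ we have $(x/R)^\theta\lesssim\PP(A(x,R))\lesssim(x/R)^\theta$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Embed the walks into independent Brownian motions, and run Algorithm~\ref{alg:scan} with initial value $x+K$ and all $b_i=0$. Suppose that $S<\infty$. Let $v_i$ and $\mu_i$ be the limiting positions and depths. Then $S=x+K+\sum_i\mu_i$, and $B_i(v_i)=S-\mu_i$ by Lemma~\ref{lem:scan}(a).

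Let $t_i^*$ be the largest $t$ with $\tau_{i,t}\le v_i$. By \eqref{eq:embed} we have $X_i(t)\ge-\mu_i$ for $t\le t_i^*$, and $X_i(t_i^*)\ge S-\mu_i-K$. So every state in the box $\prod_i[0,t_i^*]$ has $z\le S-K$, and it has $z\le0$ if $t_i=t_i^*$ for some $i$. Hence a safe run cannot leave the box. By Lemma~\ref{lem:trap}(b), the event $A(x,R)$ implies $S\ge R+K$, which is also true if $S=\infty$. Proposition~\ref{prop:brown} gives
\[
 \PP(A(x,R))\le\gamma_N^{-1}(1+K)^\theta(x/R)^\theta ,
\]
and the prefactor tends to $1$ by Lemma~\ref{lem:theta}.

\emph{Lower bound.} In this direction the embedding costs $NK$ cells, which may be more than $x$. So we first let the walks release that much space. Put $L=\lceil3K/p\rceil$ and
\[
 U=\{G(1)\ge L\}\cap\{G(L)\ge2NK+2(L+K)\}.
\]
A walk whose first step is negative has $g_i(1)\ge1$. By Lemma~\ref{lem:walk}(a) with $t=L^2$, a walk has $g_i(L)\ge L$ with probability at least $p$. Since $pL\ge3K$, comparison with binomial distributions shows that $\PP(U)\to1$, uniformly in the step distributions. For every $N$ we also have $\PP(U)\ge\delta^{2NK+2(L+K)}$, because the first walk may begin with that many negative steps. Hence $1\lesssim\PP(U)$. On $U$ there is no trap $s\le L$.

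The event $U$ is determined by the walks up to the times $\rho_i(L)$. Condition on these initial parts and assume $U$. By embedding the remaining steps we may write
\[
 X_i(\rho_i(L)+t)+g_i(L)=B_i(\tau_{i,t}),
\]
where $B_i$ starts at $b_i=y_i(\rho_i(L))<L+K$. Run Algorithm~\ref{alg:scan} with initial value
\[
 x'=x+G(L)-NK\ \ge\ x+NK+2(L+K).
\]
Suppose that $s$ is a trap with $L<s<R$. Let $v_i$ be the Brownian time that corresponds to $\rho_i(s)$, and let $\mu_i=g_i(s)-g_i(L)+K$. Then $B_i\ge-\mu_i$ on $[0,v_i]$, and
\[
 B_i(v_i)+\mu_i\ge s\ge x+G(s)=x'+\sum_j\mu_j .
\]
Lemma~\ref{lem:scan}(b) gives $S\le s<R$. Thus $S\ge R$ implies $A(x,R)$. Since $x'\ge x$, Proposition~\ref{prop:brown} yields
\[
 \PP(A(x,R))\ge\PP(U)\Bigl(1-\frac{L+K}{NK+2(L+K)}\Bigr)(x/R)^\theta .\qedhere
\]
\end{proof}

\subsection{Processes of Length $n$}

Now let $x$ be an integer with $1\le x\le\sqrt n$, and put
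\[
 \pi=(x/\sqrt n)^\theta,\qquad W=\{\spmin<\Ms+x\}.
\]
Since $\pi$ can be arbitrarily small, all errors have to be bounded relative to $\pi$.

\begin{lemma}\label{lem:upper}
$\PP(W\cap\{\Me\le\Ms\})\lesssim\pi/2$.
\end{lemma}

\begin{proof}
Let $\sigma_i(R)$ be the first index with $|X_i|\ge R$, and let $s<R$. If $\rho_i(s)>\sigma_i(R)$, then the walk has left $(-R,R)$ downwards, and so $g_i(s)\ge R$. This has two consequences.
\begin{enumerate}
\item[(i)] The numbers $\min(g_i(s),R)$ for $s<R$, and hence the event $A(x,R)$, are determined by the walks up to the times $\sigma_i(R)$.
\item[(ii)] If $\sigma_i(R)\le n$ for all $i$, then $W$ implies $A(x,R)$. Indeed, a trap $s<R$ has $g_i(s)<R$ and thus $\rho_i(s)\le n$. By Lemma~\ref{lem:trap}(a) there is then no safe interleaving.
\end{enumerate}

Let $k^*$ be the least integer $k\ge0$ with $2^{-k}\sqrt n\le x$, so that $1\le2^{k^*\theta}\pi$. By Lemma~\ref{lem:theta} we have $2^{N\theta}\to1$. If $k^*\le N$, the claim follows from $\PP(\Me\le\Ms)\le\frac12+O(N^{-1/2})$, which is Lemma~\ref{lem:walk}(e) for the sum of all $Nn$ steps.

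Let $k^*>N$. For $N\le k<k^*$ define
\[
 R_k=\lceil2^{-k}\sqrt n\rceil,\qquad\sigma_{i,k}=\sigma_i(R_k),\qquad A_k=A(x,R_k).
\]
Note that $x<R_k\le2^{1-k}\sqrt n$. Let $\sigma_{i,k^*}=0$, and let $A_{k^*}$ be the sure event. By Proposition~\ref{prop:ruin} and the choice of $k^*$, we have $\PP(A_k)\lesssim2^{k\theta}\pi$ for $N\le k\le k^*$.

Let $E_k$ be the event that $\sigma_{i,k}\le2^{-k}n$ for all $i$. We split $W$ according to the least $k\in[N,k^*]$ for which $E_k$ holds. It exists, since $E_{k^*}$ is sure. By (ii), $A_k$ holds for this $k$. We condition on the walks up to the times $\sigma_{i,k}$. By (i) this determines $A_k\cap E_k$, and the later steps remain independent.

\emph{Case $k>N$.} Since $E_{k-1}$ fails, some walk stays in $(-R_{k-1},R_{k-1})$ for at least $\lfloor2^{-k}n\rfloor$ further steps. We have $4R_{k-1}^2\le2^{6-2k}n$. By Lemma~\ref{lem:walk}(b), the conditional probability of this is at most $N(1-p)^{\lfloor2^{k-6}\rfloor}$.

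\emph{Case $k=N$.} At least $Nn/2$ of the steps in $\Me-\Ms$ are not yet revealed. The revealed steps have a sum of absolute value at most $N(R_N+K)=O(N2^{-N}\sqrt n)$. By Lemma~\ref{lem:walk}(e), the conditional probability of $\Me\le\Ms$ is at most $\frac12+O(N^{-1/2})$.

Together we obtain
\[
 \PP(W\cap\{\Me\le\Ms\})\lesssim\pi\Bigl(2^{N\theta}\bigl(\tfrac12+O(N^{-1/2})\bigr)+N\sum_{k>N}2^k(1-p)^{\lfloor2^{k-6}\rfloor}\Bigr).
\]
The bracket is finite for every $N$ and tends to $1/2$.
\end{proof}

Call an event \emph{decreasing} if it is preserved when steps are replaced by smaller values. Harris's inequality \cite{Har} states that decreasing events $A,F$ of independent variables satisfy $\PP(A\cap F)\ge\PP(A)\PP(F)$. Lowering a step can only lower $X_i$ and $y_i$. It can therefore only raise $m_i$, $\rho_i$, $g_i$ and $g_i^n$. In particular, $A(x,R)$ is decreasing.

\begin{lemma}\label{lem:lower}
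$\pi/2\lesssim\PP(W\cap\{\Me<\Ms\})$.
\end{lemma}

\begin{proof}
We first observe:
\begin{equation}\label{eq:trunc}
 \text{if $A(x,R)$ holds and $m_i(n)\ge R$ for all $i$, then $x+G^n(s)>s$ for all $s<R$.}
\end{equation}
Indeed, either $G^n(s)=G(s)$, or $g_i^n(s)=m_i(n)\ge R$ for some $i$.

\emph{A positive factor for every $N$.} Let $R=\lceil\sqrt n\rceil$. Let $F$ be the event that all $N$ walks behave as in Lemma~\ref{lem:walk}(a) with $t=n$. It is decreasing and has probability at least $p^N$. On $F$ we have $m_i(n)\ge R$, $H<R$ and $\Me+H<\Ms$. By \eqref{eq:trunc} and Lemma~\ref{lem:trap}(c), the event $A(x,R)\cap F$ implies $W\cap\{\Me<\Ms\}$. Since $R\le2\sqrt n$, Harris's inequality and Proposition~\ref{prop:ruin} bound its probability from below by $\pi$ times a positive number that depends only on $N,K,\delta$.

\emph{The factor $1/2-o(1)$ for large $N$.} Assume $pN/4\ge N^{1/4}$, and let $R=\max(x,\lceil2^{-N}\sqrt n\rceil)$. Either $R=x$ or $R\le2^{1-N}\sqrt n$, so in both cases $R\le\sqrt n$. Let $F$ be the intersection of the following four decreasing events.
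\begin{enumerate}
\item[$F_1$:] $m_i(n)\ge R$ for all $i$. We omit this condition if $R=x$. By Lemma~\ref{lem:walk}(c) it fails with probability $O(N2^{-N})$.
\item[$F_2$:] $G^n(s)\ge pNs/2$ for all integers $s\in[2^{-N}\sqrt n,\sqrt n]$.
\item[$F_3$:] $H<N^{1/4}\sqrt n$. By Lemma~\ref{lem:walk}(d) it fails with probability at most $2N\exp(-\sqrt N/(8K^2))$.
\item[$F_4$:] $\Me-\Ms\le-N^{1/4}\sqrt n$. By Lemma~\ref{lem:walk}(e) it has probability at least $\frac12-O(N^{-1/4})$.
\end{enumerate}
To estimate $F_2$, let $r_j=\lfloor2^{-j}\sqrt n\rfloor$ for $0\le j\le N$. Every $s$ in question satisfies $r_j/2<s\le r_j$ for some $j$. A walk that behaves as in Lemma~\ref{lem:walk}(a) with $t=r_j^2\le n$ has $g_i^n(s)\ge r_j\ge s$ for all these $s$. By Chernoff's bound there are at least $pN/2$ such walks, except with probability at most $e^{-pN/8}$. So $F_2$ fails with probability at most $(N+1)e^{-pN/8}$. Altogether $\PP(F)\ge\frac12-o(1)$, uniformly in $n$, $x$ and the step distributions.

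On $A(x,R)\cap F$ we have $x+G^n(s)>s$ for all $s\le H$. For $s<R$ this is \eqref{eq:trunc}, or it is trivial if $R=x$. For $R\le s\le\sqrt n$ it follows from $F_2$. For $\sqrt n<s\le H$, the events $F_2$ and $F_3$ give
\[
 G^n(s)\ge G^n(\lfloor\sqrt n\rfloor)\ge pN\sqrt n/4>H\ge s .
\]
Moreover, $F_3$ and $F_4$ give $\Me+H<\Ms$. So Lemma~\ref{lem:trap}(c) applies. By Harris's inequality, Proposition~\ref{prop:ruin} and $R\le\sqrt n$,
\[
 \PP(W\cap\{\Me<\Ms\})\ge\PP(F)\,\PP(A(x,R))\ge\bigl(\tfrac12-o(1)\bigr)\pi .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
There are numbers $c_N\ge1$, depending only on $N,K,\delta$, with $c_N\to1$ as $N\to\infty$, such that the following holds. For all $N,n\ge1$, all random processes $P_1,\dots,P_N$ with $n$ steps as in Definition~\ref{def:random}, and all integers $1\le x\le\sqrt n$,
\[
 c_N^{-1}\Bigl(\frac x{\sqrt n}\Bigr)^{\theta_N}\le\PP(\Delta<x)\le c_N\Bigl(\frac x{\sqrt n}\Bigr)^{\theta_N}.
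\]
In particular, the probability of $\spmin=\max(\Ms,\Me)$ is within a factor $c_N$ of $n^{-\theta_N/2}$.
\end{theorem}

\begin{proof}
If $\Me\le\Ms$, then $\Delta<x$ is equivalent to $W$. Reversing all lists preserves $\spmin$ and exchanges $\Ms$ and $\Me$. It reverses the order of the steps and changes their signs, so Definition~\ref{def:random} is still satisfied. Hence Lemmas~\ref{lem:upper} and~\ref{lem:lower} also hold for the reversed processes.

The event $\{\Delta<x\}$ is the union of the event of Lemma~\ref{lem:upper} and its reversed version. It contains the event of Lemma~\ref{lem:lower} and its reversed version, and these two are disjoint.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{The Number of Processes that Removes the Overhead}

\begin{corollary}\label{cor:regimes}
Consider $N=N(n)$ random processes with $n\to\infty$ steps, and let $\beta=\ln n/(N-1)!$.
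\begin{enumerate}
\item[(a)] If $\beta\to\infty$, then $\PP(\Delta\ge n^{1/2-\varepsilon})\to1$ for every $\varepsilon>0$.
\item[(b)] If $\beta\to\beta_0\in(0,\infty)$, then for every $0\le a<1/2$,
\[
 \PP(\Delta<n^a)\to\exp\Bigl(-\frac{\beta_0}{e}\Bigl(\frac12-a\Bigr)\Bigr).
\]
In particular, $\PP(\Delta=0)\to\exp(-\beta_0/(2e))$.
\item[(c)] $\PP(\Delta=0)\to1$ holds if and only if $\beta\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $0\le a<1/2$ and apply Theorem~\ref{thm:main} with $x=\lceil n^a\rceil$. Up to the factor $c_N$, the probability of $\Delta<n^a$ is $\exp(-(\frac12-a+o(1))\,\theta_N\ln n)$.

By Lemma~\ref{lem:theta}, the numbers $\theta_N\,(N-1)!$ have a positive lower bound. The $c_N$ are bounded. This gives (a). If $\beta$ is bounded, then $N\to\infty$, and so $c_N\to1$ and $\theta_N\ln n\sim\beta/e$. This gives (b) and the ``if'' part of (c). For ``only if'', apply (a) or (b) to a subsequence.
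\end{proof}

\begin{corollary}\label{cor:threshold}
Let $N_0(n)$ be the least $N$ with $\ln n\le(N-1)!\sqrt N$. Then $N_0(n)\sim\ln\ln n/\ln\ln\ln n$. For $N(n)$ random processes with $n\to\infty$ steps, $N(n)>N_0(n)$ implies $\PP(\Delta=0)\to1$, and $N(n)<N_0(n)$ implies $\PP(\Delta\ge n^{1/2-\varepsilon})\to1$ for every $\varepsilon>0$.
\end{corollary}

\begin{proof}
The growth of $N_0$ follows from Stirling's formula. For $N>N_0$ we have $\beta\le1/\sqrt{N_0}$, and for $N<N_0$ we have $\beta>\sqrt{N_0-1}$.
\end{proof}

\subsection{Online Schedulers}

An \emph{online scheduler} constructs an interleaving by choosing each transition on the basis of the entries reached so far, and possibly of independent random bits. Its overhead is $\sps-\max(\Ms,\Me)$. In contrast to $\Delta$, this overhead grows with the number of processes.

\begin{proposition}\label{prop:online}
Let all steps have the same fixed distribution, with variance $V$. Let $n\to\infty$ and let $N=N(n)$ be arbitrary. For every sequence of online schedulers, the overhead divided by $\sqrt{VNn}$ converges in distribution to $|Z|/2$, where $Z$ is standard normal.
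\end{proposition}

\begin{proof}
List the $Nn$ steps in the order of their execution, and simultaneous steps by process number. Every step is selected before its value is seen. So the listed steps are independent and have the given distribution. Up to the constant $\Ms$, the totals of the interleaving are partial sums of this list. They include the first and the last partial sum, and consecutive ones are at most $N$ steps apart, which is a fraction $1/n$ of the list.

By Donsker's theorem the scaled overhead converges to $\max_{[0,1]}B-\max(0,B(1))$ for a standard Brownian motion $B$. By time reversal and the reflection principle, this exceeds $a>0$ with probability
\[
 2\,\PP\bigl(\max\nolimits_{[0,1]}B>a,\ B(1)<0\bigr)=2\,\PP(B(1)>2a).\qedhere
\]
\end{proof}

\subsection{Non-Terminating Processes}

\begin{corollary}\label{cor:infinite}
Let $N$ be fixed, and let $X_1,\dots,X_N$ be independent walks as in Definition~\ref{def:random}. Almost surely, $\sum_iX_i(t_i)$ is unbounded above along every infinite run.
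\end{corollary}

\begin{proof}
Let $R\to\infty$ in Proposition~\ref{prop:ruin}. Since $\theta_N>0$, almost surely there is a trap for every $x$. By Lemma~\ref{lem:trap}(a), no infinite run is safe for any $x$.
\end{proof}

The run may depend on the entire traces, and it may suspend some of the processes forever.

\section{Conclusion and Future Research}\label{sec:concl}

For processes with independent, centered, bounded and non-degenerate steps, the overhead of an optimal interleaving follows a power law below $\sqrt n$, whose exponent $\theta_N$ depends only on the number of processes. About $\ln\ln n/\ln\ln\ln n$ processes are necessary and sufficient to remove the overhead with high probability.

Two restrictions remain. First, a garbage collection can free a large structure in one step, whereas our embedding argument uses bounded steps. We do not know the exponents for heavy-tailed steps. Second, we have only treated independent processes. It would be interesting to know how many of the synchronization restrictions of \cite{SD} can be imposed at random before the overhead reappears.

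\end{document}
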